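# THE SHARP LAST-ITERATE TOLERANCE OF THE INEXACT INCREMENTAL QUASI-SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constant or diminishing stepsizes, the known error estimates for the inexact incremental quasi-subgradient method bound only the lower limit of the constraint violation. We ask how large the upper limit can be. Consider a consistent system of $m\ge2$ quasi-convex $L$-Lipschitz inequalities on a closed convex set lying within distance $D$ of a solution, and use nonsummable stepsizes. We prove that, as the noise level, the computation error and the limiting stepsize tend to zero without all being zero, the worst-case upper limit tends to
$$\frac{LD}{2\sqrt{\mathrm e}}\quad\text{if } m=2,\qquad\qquad LD\sqrt{1-\frac2m}\quad\text{if } m\ge3 .$$
It equals zero when all three vanish. The upper bound is independent of the dimension. Each of the three perturbations alone yields the matching lower bound in $\mathbb R^4$, and for noise or a constant stepsize convex polyhedral constraints suffice.

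**Keywords.** Quasi-convex feasibility problem; Incremental quasi-subgradient method; Deterministic noise; Last iterate; Worst-case analysis.

## 1. Introduction

Given quasi-convex functions $f_1,\dots,f_m$ on $\mathbb R^n$ and a closed convex set $X$, the quasi-convex feasibility problem (QFP) asks for a point
$$x\in X\quad\text{with}\quad F(x):=\max_{i=1,\dots,m}f_i(x)\le0. \tag{1.1}$$
Subgradient methods for (1.1) were developed by Censor and Segal [4], by Hu, Yu and Yang [9], and by Hu, Li, Yu and Yip [6]. The incremental method of [9] visits the constraints cyclically and, at each violated one, steps along a unit normal to its current sublevel set.

Building on the noise analyses in [8, 13], Hu, Liu and Li [7] allowed a computation error $\varepsilon$ and a deterministic noise of norm at most $R$ in these normals. For $L$-Lipschitz functions and a constant stepsize $v$, their estimate is
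$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+L\Big(mR\operatorname{diam}X+\tfrac12m^2(1+R)^2v\Big), \tag{1.2}$$
and it holds with $v=0$ for diminishing stepsizes. They bound the upper limit only for a dynamic stepsize, which uses $F(x_k)$, $L$, $R$ and $\operatorname{diam}X$. This raises a question: *once the method has reached the tolerance (1.2), how far can it leave it again?*

Results for a single function suggest that it cannot go far. Stability of subgradient-type methods under persistent errors goes back to Solodov and Zavriev [14]. Bolte, Le, Moulines and Pauwels [3] showed, for a Lipschitz semialgebraic function and under a boundedness assumption, that all late iterates stay within a power of $R$ of the critical set. For one convex function, exact subgradients and a constant stepsize, the last iterate loses only logarithmic factors; see Zamani and Glineur [16] and Takezawa and Gorbunov [15]. Moreover, the exact incremental method with diminishing stepsizes drives the violation to zero under a coercivity assumption [9].

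We show that with two or more constraints the excursions can be of order one, and we determine their worst-case size. Put
$$\kappa_1:=0,\qquad \kappa_2:=\frac1{2\sqrt{\mathrm e}}\approx0.303,\qquad \kappa_m:=\sqrt{1-\frac2m}\quad(m\ge3). \tag{1.3}$$
Suppose that the $f_i$ are $L$-Lipschitz and that $X$ lies within distance $D$ of a solution. For diminishing stepsizes, vanishing computation error and any $R>0$, the supremum of $\limsup_kF(x_k)$ over all such problems and runs lies between
$$\kappa_mLD\quad\text{and}\quad\big(\kappa_m+(m+1)R\big)LD .$$
The same constant governs the noise-free method with a small constant stepsize or a small computation error. For large $m$, it is close to the trivial bound $F\le LD$. The extremal problems depend on the size of the perturbation, but we also show that on one fixed convex problem the upper limit can tend to zero arbitrarily slowly with $R$. To our knowledge, neither these excursions nor the constants (1.3) have been described before.

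Section 2 collects notation and a basic lemma. Section 3 recalls the method, proves the upper bound, and then constructs the matching examples.

## 2. Notations and preliminary results

We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\mathbb S$ for the unit sphere, $\mathrm P_X$ for the projection onto $X$, $a_+:=\max\{a,0\}$ and $f^+:=\max\{f,0\}$. A function is quasi-convex if its sublevel sets are convex. Stepsizes are positive, and they are called *diminishing* if $v_k\to0$ and $\sum_kv_k=\infty$.

**Definition 2.1** ([8, 11]). For $\varepsilon\ge0$, the $\varepsilon$-quasi-subdifferential of a quasi-convex function $f$ at $z$ is
$$\partial^{\rm Q}_\varepsilon f(z):=\{g:\ \langle g,y-z\rangle\le0\ \text{ whenever } f(y)<f(z)-\varepsilon\}.$$

If $f$ is convex, this set contains all positive multiples of its subgradients at $z$. The following is a standard inequality (see [12] and [5, Lemma 4.1]), stated for an arbitrary comparison point.

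**Lemma 2.1.** *Let $f$ be quasi-convex and $L$-Lipschitz on $\mathbb R^n$, let $g\in\partial^{\rm Q}_\varepsilon f(z)\cap\mathbb S$, and let $f(y)<f(z)-\varepsilon$. Then $L\langle g,z-y\rangle\ge f(z)-\varepsilon-f(y)$.*

*Proof.* If $0\le Lt<f(z)-\varepsilon-f(y)$, then $f(y+tg)<f(z)-\varepsilon$, and hence $t\le\langle g,z-y\rangle$. ∎

## 3. The last-iterate tolerance for the quasi-convex feasibility problem

Let $S$ be the solution set of (1.1). We work under the following assumption, in which $D$ is a radius rather than a diameter.

**Assumption 3.1.** Each $f_i$ is quasi-convex and $L$-Lipschitz on $\mathbb R^n$. The set $X$ is closed and convex, and $X\subseteq\mathbb B(x^*,D)$ for some $x^*\in S$.

### 3.1. The method and its worst-case tolerance

**Algorithm 1** ([7]). Choose $x_0\in X$. In cycle $k=0,1,\dots$, put $z_{k,0}:=x_k$ and, for $i=1,\dots,m$,
$$z_{k,i}:=\begin{cases}z_{k,i-1},& f_i(z_{k,i-1})\le\varepsilon_k,\\ \mathrm P_X\big(z_{k,i-1}-v_k(g_{k,i}+r_{k,i})\big),&\text{otherwise},\end{cases}$$
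where $g_{k,i}\in\partial^{\rm Q}_{\varepsilon_k}f_i(z_{k,i-1})\cap\mathbb S$ and $r_{k,i}$ is the noise. Then put $x_{k+1}:=z_{k,m}$.

A step of the first kind is called *idle*. In [7] the method stops when $F(x_k)\le\varepsilon_k$. We let it perform an idle cycle instead. This situation never occurs in our examples.

**Definition 3.1.** For $R,v,\varepsilon\ge0$, let $W_m(R,v,\varepsilon)$ be the supremum of $\limsup_kF(x_k)/(LD)$ over all dimensions, all problems satisfying Assumption 3.1, and all runs of Algorithm 1 with
$$\|r_{k,i}\|\le R,\qquad \sum_kv_k=\infty,\qquad\limsup_kv_k\le vD,\qquad\limsup_k\varepsilon_k\le\varepsilon LD. \tag{3.1}$$

The function $W_m$ takes values in $[0,1]$ and is nondecreasing in each argument. The values of $L$ and $D$ can be fixed arbitrarily by scaling. We first record what the standard argument (cf. [9]) gives.

**Proposition 3.1.** *Fix a problem satisfying Assumption 3.1 and $\eta>0$. For all sufficiently small $R\ge0$, every run satisfying (3.1) with $v=\varepsilon=0$ has $\limsup_kF(x_k)\le L\eta$. In particular, $W_m(0,0,0)=0$.*

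*Proof.* By [7, Lemma 3.1] with $p=1$, for each $x\in S$,
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-\tfrac{2v_k}{L}\big(F(x_k)-\varepsilon_k\big)+4mv_kRD+m^2v_k^2(1+R)^2 .$$
By compactness, $F$ has a positive lower bound on $\{x\in X:\operatorname{dist}(x,S)\ge\eta\}$. For small $R$ and large $k$, each cycle starting in this set therefore lowers $\operatorname{dist}^2(\cdot,S)$ by a fixed multiple of $v_k$. Since $\sum_k v_k=\infty$ and $\|x_{k+1}-x_k\|\to0$, we get $\limsup_k\operatorname{dist}(x_k,S)\le\eta$. ∎

### 3.2. Convergence analysis

We pass to continuous time, as in the differential inclusion method [2, 3]. Here the problem and the dimension vary along the limit, so we retain only a list of inequalities in the Hilbert space $\ell^2$.

**Lemma 3.1.** *Let $R\ge0$ and $\lambda_0:=\lim_{v,\varepsilon\downarrow0}W_m(R,v,\varepsilon)$. There are Lipschitz maps $x:(-\infty,0]\to\ell^2$ and $\lambda:(-\infty,0]\to\mathbb R$ with $0\le\lambda\le\|x\|\le1$ and $\lambda(0)\ge\lambda_0$, and bounded measurable $\ell^2$-valued maps $g,w,r,h$, such that almost everywhere*
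$$\dot x=-(g+w+r+h),\qquad\|g\|\le1,\quad\|w\|\le m-1,\quad\|r\|\le mR, \tag{3.2}$$
$$\langle g,x\rangle\ge\lambda,\qquad\langle w,x\rangle\ge0,\qquad\langle h,x\rangle\ge0, \tag{3.3}$$
$$\langle h,\dot x\rangle=0,\qquad\text{and}\qquad\dot\lambda\le\langle g,\dot x\rangle\ \text{ if }\dot\lambda>0. \tag{3.4}$$

*Proof.* Take $L=D=1$ and $x^*=0$. For each $j\ge1$, choose a problem and a run satisfying (3.1) with $v=\varepsilon=1/j$ and $\limsup_kF(x_k)>\lambda_0-1/j$. Choose $k_j$ and a component $f=f_{i_j}$ with $f(x_{k_j})>\lambda_0-1/j$. Assign to cycle $k$ a time interval $[t_k,t_{k+1})$ of length $v_k$, with $t_{k_j}=0$. Taking $k_j$ large, we may assume that these intervals cover $[-j,0]$ and that $v_k,\varepsilon_k\le2/j$ there.

Set $g_{k,i}=r_{k,i}=0$ for idle steps, and define $h_{k,i}$ by
$$z_{k,i}=z_{k,i-1}-v_k(g_{k,i}+r_{k,i}+h_{k,i}).$$
The properties of the projection give $\|h_{k,i}\|\le1+R$ and $\langle h_{k,i},z_{k,i}-y\rangle\ge0$ for all $y\in X$.

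Let $x^j$ and $\lambda^j$ be the piecewise affine interpolants of $x_k$ and $f^+(x_k)$. On $[t_k,t_{k+1})$ put
$$g^j:=g_{k,i_j},\qquad w^j:=\sum_{i\ne i_j}g_{k,i},\qquad r^j:=\sum_ir_{k,i},\qquad h^j:=\sum_ih_{k,i}.$$
These maps satisfy (3.2). All points of one cycle are within $O(1/j)$ of each other. Hence Lemma 2.1 with $y=0$ and the projection inequality give (3.3) up to an error $C/j$, where $C$ depends only on $m$ and $R$. (If step $i_j$ is idle, then $\lambda^j\le C/j$.) For $s,t\in[-j,0)$, taking for $y$ the first point of the cycle containing $s$ gives in the same way
$$\langle h^j(t),x^j(t)-x^j(s)\rangle\ge-C/j, \tag{3.5}$$
$$\langle g^j(t),x^j(t)-x^j(s)\rangle\ge\lambda^j(t)-\lambda^j(s)-C/j\quad\text{if the right side is positive.} \tag{3.6}$$

Extend $x^j$ and $\lambda^j$ by constants, and the other maps by zero, to $t<-j$. Enumerate the nonpositive rationals as $s_1,s_2,\dots$. By the Gram–Schmidt process, the $j$th space has a linear isometric embedding in $\ell^2$ under which $x^j(s_l)$ lies in the span of the first $l$ basis vectors, for every $l$. Along a diagonal subsequence, each $x^j(s_l)$ then converges in norm. Since the interpolants are uniformly Lipschitz, we may assume that $x^j\to x$ and $\lambda^j\to\lambda$ locally uniformly. We may also assume that $g^j,w^j,r^j,h^j$ converge weakly in $L^2$ on bounded intervals.

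Each inner product above pairs a weakly convergent factor with a uniformly convergent one. So (3.2) and (3.3) hold in the limit. So do (3.5) and (3.6), without error terms, for almost every $t$ and every rational $s$. Divide them by $|t-s|$. Letting $s\to t$ from both sides in (3.5), and from the left in (3.6), gives (3.4). Finally, $\lambda\le\|x\|$ because $f^+(x_k)\le\|x_k\|$. ∎

The other constraints can raise $\lambda$ only by moving $x$ sideways, and meanwhile the violated constraint pulls $x$ toward the solution. The next proof balances these two effects.

**Theorem 3.1.** *For every $m\ge1$ and $R\ge0$,*
$$\lim_{v,\varepsilon\downarrow0}W_m(R,v,\varepsilon)\le\kappa_m+(m+1)R .$$

*Proof.* By monotonicity it suffices to treat $R>0$. Take the maps of Lemma 3.1, and put
$$\sigma:=mR,\qquad A:=m-1+mR,\qquad\rho:=\|x\|.$$
If $\lambda(0)\le\sigma\rho(0)$, we are done. Otherwise, let $I$ be the largest interval containing $0$ on which $\lambda>\sigma\rho$, and put $s:=\lambda/\rho\in(\sigma,1]$ on $I$.

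*Step 1: differential inequalities.* Write $\hat x:=x/\rho$ and $\dot x=-\alpha\hat x+\xi$ with $\xi\perp\hat x$. By (3.2) and (3.3), almost everywhere on $I$,
$$\langle g,\hat x\rangle\ge s,\qquad-\dot\rho=\alpha\ge s-\sigma>0,\qquad\rho\dot s=\dot\lambda+s\alpha. \tag{3.7}$$
Suppose that $\dot\lambda>0$. Then (3.4) gives $\dot\lambda\le-s\alpha+\langle g,\xi\rangle$, that is, $\rho\dot s\le\langle g,\xi\rangle$. It also gives $\langle h,\xi\rangle=\alpha\langle h,\hat x\rangle\ge0$, so that
$$\|\xi\|^2=\langle\dot x,\xi\rangle\le-\langle g,\xi\rangle+A\|\xi\|.$$
The component of $g$ orthogonal to $\hat x$ has norm at most $\sqrt{1-s^2}$. Consequently,
$$\rho\dot s\le\min\big\{\|\xi\|(A-\|\xi\|),\ \sqrt{1-s^2}\,\|\xi\|\big\}. \tag{3.8}$$

For $0\le\tau<1$ define the positive nonincreasing function
$$H(\tau):=\begin{cases}A^2/4,&m\le2,\\ \sqrt{1-\tau^2}\,\big(A-\sqrt{1-\tau^2}\big),&m\ge3.\end{cases}$$
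We claim that
$$\rho\dot s\le H(s-\sigma)\quad\text{whenever }\dot\lambda>0. \tag{3.9}$$
For $m\le2$, use the first entry in (3.8). For $m\ge3$ we have $A\ge2$. Put $B:=\sqrt{1-(s-\sigma)^2}$. If $\|\xi\|\le A-B$, the second entry is at most $B(A-B)$. If $\|\xi\|\ge A-B\ge A/2$, so is the first. This proves (3.9).

*Step 2: a Lyapunov function.* On $[\sigma,1]$ let
$$\psi(s):=\min\Big\{\frac1s,\ \frac{s-\sigma}{H(s-\sigma)}\Big\},\qquad\Psi(s):=\exp\int_\sigma^s\psi .$$
The function $V:=\rho\,\Psi(s)$ satisfies $\dot V=\Psi(s)\big(-\alpha+\psi(s)\rho\dot s\big)$. If $\dot\lambda>0$, then $\psi(s)\rho\dot s\le s-\sigma\le\alpha$ by (3.9). If $\dot\lambda\le0$, then $\rho\dot s\le s\alpha$ by (3.7), and again $\psi(s)\rho\dot s\le\alpha$. Thus $V$ is nonincreasing on $I$.

Moreover, $\inf_Is=\sigma$. If $I$ is bounded, this follows from continuity and $\rho\ge\rho(0)>0$. If $I$ is unbounded, it follows from $-\dot\rho\ge s-\sigma$ and $\rho\le1$. Hence $V(0)\le1$, which means $\lambda(0)\le s(0)/\Psi(s(0))$.

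*Step 3: the constants.* The function $s(s-\sigma)/H(s-\sigma)$ is increasing. So $\psi$ equals its second entry up to some point of $[\sigma,1]$, beyond which $s/\Psi(s)$ is constant. Therefore
$$\lambda(0)\le\sigma+\sup_{0\le t<1}\ t\exp\Big(-\int_0^t\frac{\tau\,d\tau}{H(\tau)}\Big).$$
For $m\le2$, the expression under the supremum is $t\,\mathrm e^{-2t^2/A^2}\le A/(2\sqrt{\mathrm e})\le\kappa_m+R$. For $m\ge3$, it is
$$\frac{t(A-1)}{A-\sqrt{1-t^2}}\le\sqrt{\frac{A-1}{A+1}}=\sqrt{1-\frac2{m(1+R)}}\le\kappa_m+R .$$
Here we used the Cauchy–Schwarz inequality $t\sqrt{A^2-1}+\sqrt{1-t^2}\le A$, and then $\kappa_m\ge1/m$. ∎

**Remark 3.1.** The proof allows the constraints to be reordered in each cycle. For $m=1$ it gives $W_1(R,0,0)\le2R$, so the excursions constructed below require at least two constraints.

### 3.3. Sharpness of the tolerance

Let $m\ge2$ and $M:=m-1$. Our examples repeat a loop with three stages. The iterates creep away from the solution while almost feasible. The first $M$ constraints then swing them sideways along an extremal arc for the preceding proof. Finally, the last constraint returns them to the nearly feasible region. We first describe this motion in the plane.

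For $u=(u_1,u_2)$ with $u_1>0$, write $u=\rho\,\mathbf e(\theta)$ with $|\theta|<\pi/2$, where $\mathbf e(\theta):=(\cos\theta,\sin\theta)$. Put $\mathbf e^\perp(\theta):=(-\sin\theta,\cos\theta)$. Define a vector $b(\theta)$ and an angle $\theta_*$ as follows.

- If $m=2$, let $q:=\frac12$, $\theta_*:=1$, and $b(\theta):=\frac12\big(\tau\mathbf e(\tau)+\mathbf e^\perp(\tau)\big)$ with $\tau=\min\{\theta_+,1\}$. Note that $b'(\theta)=\frac\theta2\mathbf e^\perp(\theta)$ on $(0,1)$.
- If $m\ge3$, fix $q\in[\frac12,1)$, and let $\theta_*:=\arccos(q/M)$ and $b\equiv(0,q)$.

In both cases $b$ is Lipschitz, and
$$\|b\|<1,\qquad-\tfrac16\le b_1\le0,\qquad b_2\ge\tfrac12,\qquad b(0)=(0,q). \tag{3.10}$$

Let $Y(u):=M\mathbf e^\perp(\theta)-b(\theta)$, and let $\gamma$ solve $\dot\gamma=Y(\gamma)$ with $\gamma(0)=P:=(1,0)$. In polar coordinates,
$$\begin{aligned}
m=2:&\qquad\dot\rho=-\theta/2,&&\rho\dot\theta=1/2,&&\text{so}\quad\rho=\mathrm e^{-\theta^2/2};\\
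m\ge3:&\qquad\dot\rho=-q\sin\theta,&&\rho\dot\theta=M-q\cos\theta,&&\text{so}\quad\rho=\frac{M-q}{M-q\cos\theta}.
\end{aligned}$$
The curve reaches the angle $\theta_*$ at a time $T$ and a point $Q=(Q_1,Q_2)$ with $0<Q_1<\frac13$. There
$$\kappa_*:=\langle b(\theta_*),Q\rangle=\begin{cases}\kappa_2,&m=2,\\ q\sqrt{(M-q)/(M+q)},&m\ge3.\end{cases} \tag{3.11}$$
For $m\ge3$, $\kappa_*\to\kappa_m$ as $q\uparrow1$.

Let $\ell(u):=\langle\nu,u\rangle-1$ be the affine function vanishing at $P$ and $Q$. Then $\nu=(1,\nu_2)$, where $\nu_2=(\sqrt{\mathrm e}-\cos1)/\sin1$ if $m=2$ and $\nu_2=M/\sqrt{M^2-q^2}$ if $m\ge3$. Thus $1<\nu_2<\frac32$ and $\|\nu\|<2$.

On $(0,\theta_*)$, both coordinates of $dY/d\theta=-M\mathbf e(\theta)-b'(\theta)$ are negative. Hence $\ell\circ\gamma$ is strictly concave on $[0,T]$. Together with (3.10), this gives
$$\ell(\gamma(t))>0\ \ (0<t<T),\qquad\langle\nu,Y(Q)\rangle<0,\qquad\langle\nu,b\rangle\ge\tfrac13. \tag{3.12}$$

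Fix $\delta\in(0,\frac1{10})$, and let $\omega>0$ be a small parameter. Put
$$K:=\{u:\ u_1\ge Q_1/2,\ \|u\|\le1+\delta\},\qquad K_0:=\{u:\ u_1\ge3Q_1/4,\ |u_2|\le3\omega,\ \ell(u)<-\omega\}.$$
The arc $\gamma([0,T])$ lies in the interior of $K$.

**Definition 3.2.** An *$\omega$-process* is a planar sequence produced in cycles, with stepsizes $v_k\le\omega$ and $\sum_kv_k=\infty$. Each cycle consists of $M$ *driving* steps followed by one *restoring* step. The following rules hold as long as the sequence has stayed in $K$.

- **(P1)** A driving step is either *slow*, $u\mapsto u+v_k\xi$ with $\xi\in(0,\omega]^2$, or *fast*, $u\mapsto u+v_k(\mathbf e^\perp(\theta)+\xi)$ with $\|\xi\|\le\omega$. It is slow if $\ell(u)<-\omega$ and fast if $\ell(u)>\omega$.
- **(P2)** If a driving step from $u$ in cycle $k$ is fast, and the next driving step starts at a point $u'$ with $\ell(u')\ge\ell(u)+\omega v_k$, then that step is also fast.
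- **(P3)** A restoring step is either idle or of the form $u\mapsto u-v_k(b(\theta)+\xi)$ with $\|\xi\|\le\omega$. It never decreases $u_1$. It is idle if $u_2<-\omega$ and is not idle if $u_2>\omega$.
- **(P4)** The sequence cannot stay in $K$ forever with only finitely many fast steps.

**Lemma 3.2.** *If $\omega$ is sufficiently small in terms of $m,q,\delta$, then every $\omega$-process starting in $K_0$ stays in $K$, and infinitely many of its cycles start in $\mathbb B(Q,\delta)$.*

*Proof.* All constants below depend only on $m,q,\delta$. Each step has length at most $2v_k$. It suffices to show that, after a cycle starting in $K_0$, the process stays in $K$ until one cycle has started in $\mathbb B(Q,\delta)$ and a later one has started in $K_0$.

*Step 1: the slow stage.* Until the first fast step, $u_1$ does not decrease, and (P3) preserves $u_2\ge-3\omega$. The bound $u_2\le3\omega$ at the start of a cycle is also preserved. Indeed, an idle restoring step has $u_2\le\omega$. A non-idle one subtracts at least $(\frac12-\omega)v_k$, which exceeds the gain of at most $M\omega v_k$ from the slow steps. Thus $|u_2|\le4\omega$ throughout.

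Slow steps start where $\ell\le\omega$, so $u_1\le1+O(\omega)$ and the process stays in $K$. By (P4), a fast step occurs. It starts where $\ell\ge-\omega$, hence within $O(\omega)$ of $P$.

*Step 2: leaving $P$.* We have $\mathbf e^\perp(0)=(0,1)$ and $\mathbf e^\perp(0)-b(0)=(0,1-q)$. So there is $d>0$, with $\mathbb B(P,2d)\subset K$, such that a fast step in this ball raises both $\ell$ and $u_2$ by at least $(1-q)v_k/2$, even when combined with a following restoring step. By (P2), all driving steps are fast while the process remains in this ball.

After a total stepsize $O(\omega)$, some cycle $k_0$ therefore starts with $u_2>\omega$, still within $O(\omega)$ of $P$. Call a cycle *full* if all its driving steps are fast and its restoring step is not idle. From $k_0$ on, all cycles are full while the process remains in $\mathbb B(P,2d)$.

*Step 3: following the arc.* A full cycle maps $u$ to $u+v_k(Y(u)+O(\omega))$, and $Y$ is Lipschitz on $K$. Put $t_k:=v_{k_0}+\dots+v_{k-1}$. By the discrete Gronwall inequality, cycle $k$ starts at $\gamma(t_k)+O(\omega)$, provided that $t_k\le T$ and cycles $k_0,\dots,k-1$ are full.

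Fix $T'<T$, to be chosen in Step 4, and $t'\in(0,T')$ with $\gamma([0,t'])\subset\mathbb B(P,d)$. By induction, every cycle with $t_k\le T'$ is full. For $t_k\le t'$ this follows from Step 2. For $t_k\in[t',T']$ it follows from (P1) and (P3), because $\ell$ and $u_2$ have positive lower bounds on $\gamma([t',T'])$. Hence some cycle starts within $O(\omega)$ of $\gamma(T')$.

*Step 4: passing $Q$.* Near $Q$ the restoring step is not idle. A cycle with $j$ fast steps thus has displacement $v_k(j\mathbf e^\perp(\theta)-b(\theta)+O(\omega))$, and $j\mathbf e^\perp-b$ is a convex combination of $Y$ and $-b$. By (3.12), there are $c\in(0,1)$ and $0<d'<\min\{\delta,Q_1/4\}$ such that each cycle starting in $\mathbb B(Q,d')$ stays in $K$ and lowers $\ell$ by at least $cv_k$.

Put $\eta:=cd'/(10m)$ and choose $T'$ with $\|\gamma(T')-Q\|\le\eta/2$. By Step 3, some cycle starts in $\mathbb B(Q,\eta)$, where $\ell\le2\eta$. Reaching $\ell\le-\eta$ takes a further total stepsize of at most $4\eta/c$, during which the process moves by at most $8m\eta/c<d'-\eta$. So some cycle starts in $\mathbb B(Q,d')$ with $\ell\le-\eta$.

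*Step 5: the return.* A cycle starting with $\ell\le-\eta$ and $u_2>3\omega$ has only slow driving steps and a non-idle restoring step. It lowers both $\ell$ and $u_2$ by at least $v_k/4$, keeps $u_2$ positive, and does not decrease $u_1$. During such cycles $u_1\ge3Q_1/4$ and $\|u\|\le\langle\nu,u\rangle<1$, so the process stays in $K$. Eventually a cycle starts with $u_2\le3\omega$, that is, in $K_0$. ∎

To realize an $\omega$-process by Algorithm 1, write $x=(u,y_1,y_2)\in\mathbb R^2\times\mathbb R\times\mathbb R$. The two extra coordinates absorb part of each unit step. For an integer $N\geq 2$, let $\Theta:=\{l\pi/(2N):l=-N,\dots,N\}$ and
$$a(\tau):=\mathrm e^{-N(\tau+2)}\big(N^{-1}\mathbf e(\tau)-\mathbf e^\perp(\tau)\big),$$
so that $0<\|a(\tau)\|\le1$ on $\Theta$. Define the convex, positively homogeneous, $1$-Lipschitz functions
$$f_m(x):=\max_{\tau\in\Theta}\Big\{\langle b(\tau),u\rangle+\sqrt{1-\|b(\tau)\|^2}\,|y_2|\Big\},\qquad\varphi(u):=\max_{\tau\in\Theta}\langle a(\tau),u\rangle. \tag{3.13}$$

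**Lemma 3.3.** *Given $\omega>0$, there are $N$ and $\zeta\in(0,\omega/8]$ such that the following hold for $u\in K$ and $|y_2|\le\zeta$.*

(a) *Each maximizing $\tau$ in $f_m(x)$ satisfies $\|b(\tau)-b(\theta)\|\le\omega/2$, and $f_m(x)\ge\langle b(\theta_*),u\rangle-\omega$. Moreover, $f_m(x)>\omega/2$ if $u_2>\omega$, and $f_m(x)<0$ if $u_2<-\omega$.*

(b) *We have $0<\varphi(u)\le2$, and each maximizing $\tau$ in $\varphi(u)$ satisfies $\big\|a(\tau)/\|a(\tau)\|+\mathbf e^\perp(\theta)\big\|\le\omega/4$.*

*Proof.* (a) The vector $b(\theta)$ is the unique maximizer of $\langle\cdot,u\rangle$ on the range of $b$. This is trivial for $m\ge3$. For $m=2$ it follows from $\frac d{d\tau}\langle b(\tau),u\rangle=\frac12\rho\tau\sin(\theta-\tau)$ on $(0,1)$. A maximizing $\tau$ in $f_m(x)$ attains this maximum up to $O(1/N)+\zeta$. By compactness, the first assertion holds for large $N$ and small $\zeta$. It implies
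$$f_m(x)\ge\langle b(\theta),u\rangle-\omega\ge\langle b(\theta_*),u\rangle-\omega .$$
By (3.10), $f_m(x)\ge u_2/2$ if $u_2>0$, and $f_m(x)\le u_2/2+\zeta$ if $u_2<0$.

(b) We have $\frac d{d\tau}\langle a(\tau),u\rangle=(N+N^{-1})\mathrm e^{-N(\tau+2)}\rho\sin(\theta-\tau)$. So each maximizing grid point is within $\pi/(2N)$ of $\theta$, which gives the direction estimate for large $N$. The first grid point $\tau\ge\theta$ has $\langle a(\tau),u\rangle>0$, and $\varphi(u)\le\|u\|$. ∎

**Theorem 3.2.** *Let $m\ge2$, $0<\kappa<\kappa_m$ and $L,D>0$. There is $\bar v=\bar v(m,\kappa)>0$ such that, in each of the following settings, some problem in $\mathbb R^4$ satisfying Assumption 3.1 has a run of Algorithm 1 with $F(x_k)>\varepsilon_k$ for all $k$ and*
$$\limsup_{k\to\infty}F(x_k)\ge\kappa LD .$$

(i) *(Noise only.) A level $R>0$ and stepsizes with $\sum_kv_k=\infty$ and $\limsup_kv_k<\bar vD$ are prescribed. The run has $\varepsilon_k\equiv0$, and all $r_{k,i}$ equal one fixed vector of norm at most $R$.*

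(ii) *(Constant stepsize only.) A constant stepsize in $(0,\bar vD)$ is prescribed. The run has $\varepsilon_k\equiv0$ and $r_{k,i}\equiv0$.*

(iii) *(Computation error only.) A level $\varepsilon>0$ is prescribed. The run has $\varepsilon_k\le\varepsilon LD$, $r_{k,i}\equiv0$ and $v_k=\bar vD/\sqrt{k+1}$.*

*In* (i) *and* (ii), *each $f_i$ is a maximum of finitely many affine functions, and $g_{k,i}$ may be the normalized gradient of any active piece.*

*Proof.* By (3.11), choose $q$ and $\delta$ with $\kappa_*-2\delta\ge\kappa(1+3\delta)$. Choose $\omega\le\min\{\delta/2,Q_1\}$ as in Lemma 3.2, and then $N,\zeta$ as in Lemma 3.3. By scaling, take $L=1$ and $D=1+3\delta$, and put $\bar v:=\zeta/D$. For a number $\bar y\in(0,\zeta]$ specified below, let
$$X:=\{x:\ \|u\|\le1+2\delta,\ |y_1|\le\bar y,\ |y_2|\le\bar y\}\subset\mathbb B(0,D).$$
The projection onto $X$ acts separately on $u$, $y_1$ and $y_2$. It does not affect the $u$-part of a step of length at most $2\omega$ taken from $u\in K$.

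We use $f_m$ from (3.13), with the normalized gradient of an active piece as $g_{k,m}$. In each case we choose $f_1=\dots=f_M$ to be $1$-Lipschitz, zero at $x^*=0$, and larger than $\varepsilon_k$ when $u\in K$. In each case $\varepsilon_k<\omega/2$, and the noise is either zero or $-(\beta,\beta,0,0)$ with $0<\beta\le\omega/8$. Hence (P3) follows from (3.10) and Lemma 3.3(a), and restoring steps do not change $y_1$.

It remains to verify (P1), (P2) and (P4) from a cycle starting in $K_0$. Lemmas 3.2 and 3.3(a) then give $f_m(x_k)\ge\kappa_*-2\delta\ge\kappa D$ infinitely often.

(i) Let $v_k\le\omega$ for $k\ge k_1$. Choose $0<\beta\le\min\{R,\omega\}/8$ with $2\beta M\sum_{k<k_1}v_k<\omega$. Choose $0<c\le\beta/2$ so small that, for each $\tau\in\Theta$, the normalizations of $a(\tau)+c\nu$ and $a(\tau)$ differ by at most $\omega/4$. Put $\bar y:=\min\{\zeta,c^2\omega\}$ and
$$f_1(x):=\tfrac12\big(\max\{|y_1|,\,c^2\ell(u)\}+c\varphi(u)\big),\qquad r_{k,i}:=-(\beta,\beta,0,0),\qquad x_0:=(\tfrac12,-2\omega,0,0).$$

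Up to positive factors, the pieces of $f_1$ have gradients $(ca(\tau),\pm1,0)$ and $(a(\tau)+c\nu,0,0)$. The first kind gives a slow step with $\xi\in[\beta/2,2\beta]^2$, and this lower bound yields (P4). The second kind gives a fast step, by Lemma 3.3(b). Only the first kind is active if $\ell<0$, and only the second if $\ell>\omega$. This proves (P1).

A fast step from $u$ requires $c^2\ell(u)\ge|y_1|$ and does not change $y_1$. If $\ell(u')>\ell(u)$, then $c^2\ell(u')>|y_1|$, which proves (P2).

During the first $k_1$ cycles, each coordinate of $u$ increases by less than $\omega$ in total, only pieces of the first kind are used, and the restoring steps are idle. So cycle $k_1$ starts in $K_0$.

(ii) Let $v_k\equiv v_0<\zeta$. Let $\beta>0$ solve $2\beta\sqrt{1+\beta^2\|\nu\|^2}=v_0$. Put $c:=\beta\omega v_0/2$, $\bar y:=\zeta$ and
$$f_1(x):=\tfrac12\max\{|y_1|-\beta\langle\nu,u\rangle,\ c\varphi(u)\},\qquad x_0:=(\tfrac12,0,\beta,0).$$
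Suppose that $|y_1|=\beta$. A step using the first entry replaces $y_1$ by $-y_1$. It is slow, with the fixed vector $\xi=\beta\nu/\sqrt{1+\beta^2\|\nu\|^2}$, so (P4) holds. A step using the second entry is fast and does not change $y_1$.

Thus $|y_1|=\beta$ throughout, and the first entry equals $-\beta\ell(u)$. Since $0<\varphi\le2$, a slow step requires $\ell<0$, and a fast step requires $\ell\ge-\omega v_0$. This proves (P1) and (P2).

(iii) Put $\bar\varepsilon:=\min\{\varepsilon,\omega/2\}$, $\bar y:=\zeta$ and
$$f_1(x):=\min\{\|x\|,\bar\varepsilon\},\qquad x_0:=(\tfrac12,0,\zeta/2,0).$$
At a point $z$ with $u\in K$ and $y_1\ne0$, use the unit driving direction
$$g:=\begin{cases}\big(\sin\omega\;\mathbf e(\theta)-\cos\omega\;\mathbf e^\perp(\theta),\,0,\,0\big),&\ell(u)\ge0,\\[2pt] \big(-\beta,\,-\beta,\,\operatorname{sign}(y_1)\sqrt{1-2\beta^2},\,0\big),&\ell(u)<0,\end{cases}$$
where $\beta\in\{|y_1|/4,\,|y_1|/5\}$ is chosen so that the next value of $y_1$ is nonzero. In both cases $\langle g,z\rangle>0$; in the second, use $u_1+u_2<2$.

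For $\varepsilon_k<\bar\varepsilon$, the set $\{f_1<f_1(z)-\varepsilon_k\}$ is the open ball of radius $\bar\varepsilon-\varepsilon_k$ about the origin. So all $M$ driving directions of cycle $k$ are $\varepsilon_k$-quasi-subgradients once $\varepsilon_k\in[0,\bar\varepsilon)$ is chosen close enough to $\bar\varepsilon$.

Rules (P1) and (P2) are immediate. A slow step in cycle $k$ moves $y_1$ toward or across zero by an amount in $[v_k/2,v_k]$. Hence, if the next driving step is also slow, one of the two has $\beta\ge v_k/20$ and raises $u_1$ by at least $v_kv_{k+1}/20$. Since $\sum_kv_kv_{k+1}=\infty$, (P4) follows. ∎

Proposition 3.1, Theorems 3.1 and 3.2, and the monotonicity of $W_m$ now answer the question of the introduction.

**Corollary 3.1.** *Let $m\ge2$. Then $W_m(0,0,0)=0$, whereas $W_m(R,v,\varepsilon)\ge\kappa_m$ whenever $R+v+\varepsilon>0$, and*
$$\lim_{\substack{(R,v,\varepsilon)\to0\\ R+v+\varepsilon>0}}W_m(R,v,\varepsilon)=\kappa_m .$$
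*Moreover, $\kappa_m\le W_m(R,0,0)\le\kappa_m+(m+1)R$ for every $R>0$.*

**Remark 3.2.** (i) Theorem 3.2(ii) concerns the exact method of [9]. In cases (ii) and (iii), the slow stage is driven by oscillation across a narrow valley. Drift of this kind is known for normalized gradient descent on one function [1, 10].

(ii) Take $L=1$ and $p\in(0,1)$. Replacing each $f_i$ by $(f_i^+)^p$ preserves the runs in cases (i) and (ii), and gives a violation of at least $(\kappa D)^p$ infinitely often. So for $m\ge2$ the lower limits in [7, Theorems 3.1 and 3.2] cannot be replaced by upper limits for any Hölder order. We do not claim that this constant is sharp when $p<1$.

By Proposition 3.1, no single problem can serve for all $R$ in Theorem 3.2(i) with diminishing stepsizes. However, that proposition admits no rate, even for convex constraints.

**Theorem 3.3.** *Let $m\ge2$, and let $\chi:(0,\infty)\to(0,\infty)$ satisfy $\chi(R)\to0$ as $R\to0$. There is one consistent problem on the unit ball of $\mathbb R^4$, with convex $1$-Lipschitz functions, that has the following property. For every sufficiently small $R>0$, some run with diminishing stepsizes, $\varepsilon_k\equiv0$ and a constant noise vector of norm at most $R$ satisfies $\limsup_kF(x_k)\ge\chi(R)$.*

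*Proof.* Fix the data of the preceding proof for $\kappa=\frac14$. Put $\varphi_0:=\frac12\min_K\varphi$, $\mu:=\varphi_0/4\le\frac14$ and $s_j:=\mu^j$ for $j\ge1$. Choose $R_j\downarrow0$ with $\chi\le s_j/4$ on $(0,R_{j-1}]$. Let $\beta_j,c_j,\bar y_j$ be parameters of case (i) for $R=R_j$ and $k_1=0$. Since $c$ may be decreased freely, we may assume $c_{j+1}\le\mu c_j$. Keep $f_m$, and let $f_1=\dots=f_M:=\frac12\sup_jG_j$, where
$$G_j(x):=\max\{|y_1|,\ c_j^2(\langle\nu,u\rangle-s_j)\}+c_j\big(\varphi(u)-s_j\varphi_0\big).$$
These functions are convex and $1$-Lipschitz, and the origin is feasible.

Let $u\in s_jK$. Then $2s_j\varphi_0\le\varphi(u)\le2s_j$ and $\langle\nu,u\rangle\le4s_j$. Hence
$$G_j\ge|y_1|+c_js_j\varphi_0,\qquad G_l<|y_1|\ \ (l<j),\qquad G_l\le|y_1|+3c_ls_j<G_j\ \ (l>j).$$
So $f_1=G_j/2>0$ at such points. Up to an additive constant, $G_j/2$ is the function of case (i) rescaled by $s_j$.

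Take the run of case (i) with $v_k=\bar y_j/(k+1)$. Each step moves $y_1$ and $y_2$ by at most $\bar y_j$, and toward or across zero when they are nonzero. The projection is therefore never active. Multiplying this run and its stepsizes by $s_j$ gives a run for the new problem with $\limsup_kf_m(x_k)\ge s_j/4$. It has the required property for all $R\in[R_j,R_{j-1}]$. ∎

**Remark 3.3.** The excursions are sustained by steps on constraints that are almost satisfied, and skipping such steps removes them. Under Assumption 3.1 and (3.1), declare a step idle whenever $f_i(z_{k,i-1})\le\tau$, for a fixed $\tau>LD\big(\varepsilon+R+\frac12(1+R)^2v\big)$. By Lemma 2.1, for large $k$ each non-idle step lowers $\|z-x^*\|^2$ by at least
$$v_k\Big(\tfrac2L(\tau-\varepsilon_k)-2RD-(1+R)^2v_k\Big),$$
which is at least a fixed positive multiple of $v_k$. As in the classical perceptron argument, some cycle is entirely idle. From then on the iterates are constant and satisfy $F(x_k)\le\tau$.
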